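# A Converse to the MaxWeight Theorem for Symmetric Scale-Invariant Client Scheduling over Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated learning (FL) systems often enforce participation requirements with virtual queues, serving in each round the feasible client set with the highest queue score. MaxWeight uses a sum of powers as its score, while straggler delay has motivated non-additive scores such as the minimum. In this paper, we determine which scores stabilize every strictly feasible load under arbitrary constraints on simultaneous transmission. We consider scores that depend only on the queues of the candidate set and are symmetric, continuous, strictly increasing and scale-invariant. We prove that the $\ell_p$ scores, $0<p<\infty$, are the only throughput-optimal members of this class. Every other member makes the queues diverge, from a suitable initial backlog, in some strictly feasible network. With observed fading, this holds for every fixed number $N\ge2$ of channels. For scores defined for all $N$, it holds even without fading and with constant arrivals. The latter proof constructs a single-hop network whose queues oscillate with growing amplitude. We also give a two-client instance in which a published max-min FL scheduler starves a client at arbitrarily small load.

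## I. Introduction

In wireless FL, a base station (BS) can collect models from only a few clients in each round. Always selecting the fastest clients leaves some data unused, so each client is given a required participation ratio. Wei *et al.* [1] derive these ratios from the clients' data distributions and differential privacy levels. As in [2], they enforce the ratios with the virtual queues of Lyapunov optimization [3].

This method rests on the theorem of Tassiulas and Ephremides [4]: serving the feasible set with the largest sum of queue lengths stabilizes every strictly feasible load. The duration of an FL round, however, is set by its slowest client. The scheduler in [1] therefore maximizes a minimum of queue-adjusted rewards. This raises a basic question: which functions can replace the sum?

Many sufficient conditions are known. Sums of powers and of more general functions of the queues are throughput-optimal [5], [6]. Other stabilizing policies have been built from more general Lyapunov functions [7], [8]. On the negative side, particular rules such as longest-queue-first can lose throughput [9], [10]. The closest work on necessity that we know is that of Zhou and Wunder [11], who relate throughput-optimal policies for fading broadcast channels to weighted sum-rate maximization with weights independent of the fading state. The $\ell_p$ norms also have classical axiomatic characterizations [12], but these assume a form of separability.

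Here separability is derived from stability, and it is derived even when there is no fading to expose inconsistent decisions. Call a function a *score* if it is symmetric, continuous, strictly increasing and positively homogeneous. The contributions are as follows.

- For $N\ge2$ channels with observed fading and arbitrary feasible sets, we prove that a score is throughput-optimal exactly when it is an $\ell_p$ score.
- Without fading, and for $N\ge3$, we prove that a throughput-optimal score must be of Orlicz form.
- Our main theorem shows that a score defined for all $N$ is throughput-optimal on all networks without fading exactly when it is an $\ell_p$ score.
- We show that the max-min scheduler of [1] can violate strictly feasible participation requirements in its own channel-assignment model.

The instabilities in the first three results start from a suitable backlog. They hold for constant and random arrivals, for all tie-breaking rules, and in the presence of bounded penalties or sublinear exploration bonuses.

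Our separation arguments follow the cancellation method of Scott [13] and of Taylor and Zwicker [14]. Growing oscillations are a known cause of instability in multi-hop networks [15]. Our single-hop construction is modeled on the relaxation oscillator of FitzHugh [16].

Section II gives the model, Section III treats max-min matching, and Section IV states the characterizations. Section V concludes, and the appendices contain the main proofs.

## II. System Model

### A. Transmission Model

There are $U$ clients and $N$ channels. In each round, the BS observes a channel state $h$, drawn independently from a finite set with probabilities $\pi_h$. State $h$ has a nonempty family $\mathcal S_h$ of *listed* client sets, each of size at most $N$. The BS may serve any subset of a listed set, and all these uploads succeed. The families represent fading and mutual interference. The system is *static* if it has only one state.

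Client $i$ has a participation ratio $\beta_i\in[0,1]$. A *network* consists of the states, the families and $\beta$. It is *strictly feasible* if some vector in
$$\sum_h\pi_h\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S_h\}$$
exceeds $\beta$ in every coordinate.

### B. Virtual Queues

If $S(t)$ is served in round $t$, then
$$Q_i(t+1)=\big[Q_i(t)+A_i(t)-\mathbf 1\{i\in S(t)\}\big]^+ .$$
The arrivals $A_i(t)\in[0,1]$ are exogenous, and their time averages converge to $\beta_i$ almost surely. Taking $A_i(t)=\beta_i$ gives the virtual queues of [1]. Bernoulli arrivals give the usual packet model. The system is *rate stable* if $Q(t)/t\to0$ almost surely.

### C. Scheduling Scores

**Definition 1.** A *score* on $N$ channels is a continuous symmetric function $\Phi:[0,\infty)^N\to[0,\infty)$ that is strictly increasing in each coordinate and satisfies $\Phi(cx)=c\Phi(x)$ for $c\ge0$. Shorter lists are padded with zeros, and we normalize $\Phi(1)=1$. For $N=\infty$, a score is a function on all finite lists that is unchanged by zero padding and restricts to a score at each length.

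The *power scores* are $\Phi(x)=(\sum_i x_i^p)^{1/p}$ with $0<p<\infty$. Maximizing a power score is MaxWeight scheduling with weights $Q_i^p$.

**Definition 2.** A *$\Phi$-rule* serves an allowed set satisfying
$$\Phi\big(Q_{S(t)}(t)\big)\ge\max_{S\in\mathcal S_{h(t)}}\Phi\big(Q_S(t)\big)-e\big(t+\|Q(t)\|_\infty\big),$$
where $e$ is a fixed nondecreasing function with $e(r)/r\to0$.

This permits arbitrary tie-breaking and bounded latency penalties. By uniform continuity, it also permits adding terms bounded by a deterministic $o(t)$ to the queues inside $\Phi$.

### D. Problem Formulation

A score is *throughput-optimal* on a class of networks if every $\Phi$-rule is rate stable in every strictly feasible network of the class, from every initial backlog. We will refute this property in a strong form.

**Definition 3.** A strictly feasible network *defeats* $\Phi$ if, for every arrival process with rates $\beta$ and every $\Phi$-rule, there is an initial backlog from which
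$$\Pr\Big\{\limsup_{t\to\infty}\|Q(t)\|_\infty/t>0\Big\}\ge\tfrac12 .$$

## III. Instability of Max-Min Matching

The minimum is not strictly increasing, so we treat it directly in the model of [1]. There, client $i$ on channel $j$ earns a reward in $[0,1]$, and a timed-out upload earns zero. For $U=N=2$, Algorithm 1 of [1] maximizes the minimum, over matched pairs, of
$$Q_i(t)+V\bar r_{i,j}(t)+2V\sqrt{\ln t/n_{i,j}(t)} .$$
Here $\bar r_{i,j}$ is the sample mean and $n_{i,j}$ is the sample count. With probability $\exp(-t/T_0)$, it uses a random matching instead.

**Proposition 1.** *For all $V,T_0>0$ and $0<\beta<1/2$, there is a strictly feasible instance with $U=N=2$ and $\beta_1=\beta_2=\beta$ in which this algorithm, started with empty queues, almost surely receives only $O(\ln t)$ models from client 1 in $t$ rounds.*

*Proof.* Client 1 always times out on channel 2. On channel 1 it succeeds independently with probability $1/2$. Client 2 always succeeds, with rewards $3/4$ on channel 1 and $1/2$ on channel 2. The identity matching meets both ratios strictly, and $Q_2\equiv0$.

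Let $n(t)$ count the uses of the identity matching. If $n(t)>64\ln t$ and $Q_1(t)\ge V$, its objective is below $3V/4$, while that of the other matching is at least $3V/4$.

Let $L=\lceil V/\beta\rceil$, and suppose that $t$ is large and $n(t)>128\ln t$. With conditional probability at least $2^{-L-1}$, client 1 fails in the next $L$ rounds and no random matching is ever used again.

On this event, $Q_1\ge V$ from round $t+L$ onward, by induction. Indeed, the identity is not used between rounds $t+L$ and $t^2$. By a later round $t'$, it has been used at most $1+64\ln t'$ further times, whereas the queue has received $\beta(t'-t)$. Hence $n(t')=O(\ln t')$ on this event.

If $n(t)=O(\ln t)$ fails, then such times $t$ occur infinitely often. Lévy's zero-one law therefore shows that $n(t)=O(\ln t)$ almost surely. ∎

Thus the stability statement in [1, Theorem 3] does not hold in general. One might try to repair it by mixing the minimum with a sum, or by using another non-additive score. We next examine all such scores together.

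## IV. Characterization of Throughput-Optimal Scores

### A. Fading Channels

**Theorem 1.** *Let $\Phi$ be a score on $N\ge2$ channels. If $\Phi$ is a power score, it is throughput-optimal on all networks with $N$ channels. Otherwise, some such network with fading defeats $\Phi$.*

*Proof.* See Appendix B.

The positive direction is classical. The converse excludes, for example, $\min_i x_i+c\sum_i x_i$ for every $c>0$, after normalization. It also excludes every ordered weighted sum whose weights are positive and not all equal.

The proof presents two different choices in different channel states. A static network cannot do this, because all its feasible sets compete in every round.

### B. Static Channels

**Theorem 2.** *Let $\Phi$ be a score on $N$ channels, where $3\le N\le\infty$. If no static network with $N$ channels defeats $\Phi$, then there is an increasing homeomorphism $f$ of $[0,1]$ such that*
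$$\sum_i f\big(x_i/\Phi(x)\big)=1\qquad\text{for all }x\ne0. \tag{1}$$

*Proof.* See Appendix C.

Equation (1) is the Orlicz form, without a convexity requirement. It includes many scores other than powers. For example, $f(x)=(x+x^2)/2$ gives
$$\Phi(x)=\tfrac14\Big(\|x\|_1+\sqrt{\|x\|_1^2+8\|x\|_2^2}\Big).$$

These scores look safe. If $\theta$ is the highest available score, then a set that attains it also maximizes $\sum_{i\in S}f(Q_i/\theta)$. Every exact decision is thus a MaxWeight decision. Nevertheless, the dependence of the weights on $\theta$ destroys stability.

**Theorem 3.** *Let $\Phi$ be a score defined on all finite lists. If $\Phi$ is not a power score, then some static network with finitely many clients defeats it. Consequently, $\Phi$ is throughput-optimal on all static networks if and only if it is a power score.*

*Proof.* See Appendix D.

The network has two large client groups, whose queues move slowly, and one small group, whose queues move quickly. If $f$ is not a power, the backlog of the small group can reverse the rule's preference between the large groups. We arrange for each preference to reinforce itself. The slow queues then force repeated switches, and the resulting oscillation wastes service. No differentiability of $\Phi$ is needed.

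### C. Scope of the Characterization

The theorems concern scores that use only the queues of the candidate set. They do not restrict policies that depend on other queues or on client identities.

The counterexamples use general families of feasible sets. With reliable links and only matching constraints, the feasible sets form a matroid, and a greedy basis maximizes every score. Proposition 1 instead exploits unreliable links.

For FL design, the results support keeping the queue term additive and placing the straggler objective in a separate bounded penalty, as in the drift-plus-penalty method [3].

## V. Conclusion

Among continuous, strictly increasing, symmetric and scale-invariant scores, only the power scores are throughput-optimal under arbitrary scheduling constraints. We proved this for each $N\ge2$ with fading, and without fading for scores defined for all $N$. For static networks with a fixed finite $N\ge3$, we proved only the Orlicz condition (1). Whether a non-power score can be throughput-optimal in that case remains open.

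## Appendix A: Fluid Limits

The *disturbance* on an interval of rounds is the largest of three quantities:

- the deviation of the partial sums of arrivals from their nominal values;
- the corresponding deviation of the state counts;
- the score error in Definition 2.

Fix $\eta,C>0$. For all large $t_0$ and every initial backlog with $\|Q(0)\|_\infty\le Ct_0$, with probability at least $1/2$,
$$\text{the disturbance on }[0,t]\text{ is at most }\eta(t+t_0)\text{ for all }t. \tag{2}$$
This follows from almost sure convergence of the averages and from $\|Q(t)\|_\infty\le Ct_0+t$.

A listed set is *best at $q$* if it maximizes $\Phi(q_S)$ in its family. We use the following standard fluid-limit argument; compare [17].

**Lemma 1.** *Consider runs indexed by $r\to\infty$. Suppose that their rates converge to $\beta$, that $Q(0)/r$ converges, and that the disturbance on $[0,Tr]$ is $o(r)$. Then a subsequence of $Q(rt)/r$ converges uniformly on $[0,T]$ to a Lipschitz function $q\ge0$ satisfying, almost everywhere,*
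$$\dot q=\beta-\sigma+\ell,\qquad \sigma\in\sum_h\pi_h\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S_h\text{ best at }q\}, \tag{3}$$
*where $\ell\ge0$, and $\ell_i=0$ whenever $q_i>0$.*

*Proof.* Assign each served set to a listed superset. Count the uses of each listed set in each state, and count the service lost through omission or truncation at zero. All these counts have bounded increments, so the Arzelà–Ascoli theorem gives Lipschitz limits.

If a set is not best at $q(t)$, its score deficit near round $rt$ is of order $r$. It is therefore not used there. If $q_i(t)>0$, queue $i$ is not truncated near that round, and omitting it also loses score of order $r$. This gives (3). ∎

Solutions of (3) are called *fluid solutions*.

## Appendix B: Proof of Theorem 1

For a power score, a fluid solution in a feasible network satisfies
$$\frac{d}{dt}\sum_i\frac{q_i^{p+1}}{p+1}=\sum_i q_i^p(\beta_i-\sigma_i)\le0 .$$
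A solution starting at zero stays at zero, so Lemma 1 gives rate stability.

Conversely, suppose that no network defeats $\Phi$. For a function $f$ and a list $a$, write $F(a)=\sum_i f(a_i)$. It suffices to treat finite $N$.

*Step 1: Additive weights.* Fix a finite set $E\subset(0,1]$ containing $1$. Consider all pairs of lists $(a,b)$ over $E$, of lengths at most $N$, with $\Phi(a)>\Phi(b)$. By the minimax theorem, one of the following holds.

1. Some nonzero $f:E\to[0,\infty)$ has $F(a)\ge F(b)$ for all these pairs.
2. Under some distribution on the pairs, each value in $E$ occurs strictly more often in $b$ than in $a$, in expectation.

Suppose the second holds. Create $N$ clients for each value in $E$, and let $x_i$ be the value of client $i$. A channel state draws $(a,b)$ and lists two uniformly chosen client sets $S_a,S_b$ with these values. Then
$$\sigma_i:=\Pr\{i\in S_a\}<\Pr\{i\in S_b\}\qquad\text{for every }i .$$
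Hence $\beta=\sigma+\epsilon x$ is strictly feasible for small $\epsilon>0$.

Start from $Q(0)=\epsilon t_0x$ and assume (2). As long as $S_a$ is always served,
$$Q(t)=(t+t_0)\big(\epsilon x+O(\eta)\big).$$
For small $\eta$, the set $S_a$ then beats every other allowed set by more than the score error. By induction it is served forever, and the network defeats $\Phi$.

The first alternative therefore holds. Singleton lists show that $f$ is nondecreasing, so we can normalize $f(1)=1$. Compactness of $[0,1]^{(0,1]}$ now gives a nondecreasing $f$ on $[0,1]$, with $f(0)=0$ and $f(1)=1$, such that
$$\Phi(a)>\Phi(b)\ \Longrightarrow\ F(a)\ge F(b). \tag{4}$$

*Step 2: Regularity.* For $x$ near $1$ we have $\Phi(x,x)>1$, so $f(x)\ge1/2$. Replace $f(x)$ by $\int_0^1f(cx)\,dc$ and normalize again. Homogeneity preserves (4), and the new function is continuous on $(0,1]$.

For $x<1$ and small $y>0$, (4) gives $f(x)+f(y)\le1$. Letting $y\downarrow0$ and then $x\uparrow1$ proves continuity at zero.

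By scaling $b$ down slightly, (4) extends to $\Phi(a)\ge\Phi(b)$. Comparing $a$ with the singleton $\Phi(a)$ gives
$$f(\Phi(a))=F(a)\qquad\text{whenever }\Phi(a)\le1. \tag{5}$$
In particular, $f(c\Phi(1,1))=2f(c)$ whenever $c\Phi(1,1)\le1$. Since $\Phi(1,1)>1$, iteration from $f(1)=1$ shows that $f>0$ on $(0,1]$. If $x<x'\le1$, some $y>0$ has $\Phi(x,y)=x'$. Thus $f$ is strictly increasing.

*Step 3: Identification.* Put $g=f^{-1}$. By (5) and the intermediate value theorem, $\Phi(g(y),g(y'))=g(y+y')$ whenever $y+y'\le1$. For $0<c\le1$, homogeneity and (5) then show that $y\mapsto f(cg(y))$ is additive. It is continuous, so it is linear. Therefore $f(cx)=f(c)f(x)$, which gives $f(x)=x^p$ for some $p>0$. By (5), $\Phi$ is a power score. ∎

## Appendix C: Proof of Theorem 2

Call a list with at most $N$ entries, all in $(0,1)$, *full* if its score is $1$ and *light* if its score is below $1$.

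**Lemma 2.** *If the entries of $m$ full lists can be partitioned into $r<m$ light lists, then a static network defeats $\Phi$.*

*Proof.* Create a client $i$ for each entry $x_i$. List the disjoint full sets $S_1,\dots,S_m$ and the $r$ light sets. Put
$$\beta_i=1/m+\epsilon x_i,\qquad 0<\epsilon<1/r-1/m .$$
Serving the light sets in turn shows strict feasibility.

Start from $Q(0)=\epsilon t_0x$ and assume (2). Write $\tau=\epsilon(t+t_0)$, and let $D_j$ be the number of services of $S_j$ minus $t/m$. Choose $\zeta>0$ so small that, at every vector within $2m\zeta$ of $x$, all coordinates are positive and each full set beats every non-full allowed set by a fixed margin.

We show by induction that only full sets are served and that $D_j\le\zeta\tau+1$. These statements imply $\sum_jD_j=0$ and
$$Q_i=\tau x_i-D_j+O(\eta(t+t_0)),\qquad i\in S_j .$$
For small $\eta$ and large $t_0$, the vector $Q/\tau$ is within $2m\zeta$ of $x$. Hence a full set is served next, and no queue is truncated.

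Some $j'$ has $D_{j'}\le0$, and its score is at least $(1-\zeta/3)\tau$. If $D_j>\zeta\tau$, then $S_j$ has score at most $(1-2\zeta/3)\tau$, because $x_i\le1$. Such a set is not served. The induction closes, and $Q$ grows linearly. ∎

Suppose that no static network defeats $\Phi$. Consider finitely many of the inequalities
$$F(a)\ge1\quad(a\text{ full}),\qquad F(b)\le1\quad(b\text{ light}), \tag{6}$$
in nonnegative unknowns $f(x)$. If they were infeasible, Farkas' lemma with integer multipliers would give $m$ full lists whose entries are contained, with multiplicity, in fewer than $m$ light lists. Deleting surplus entries would contradict Lemma 2. The singleton inequalities bound $f$ by $1$. By compactness, some $f:(0,1)\to[0,1]$ satisfies all of (6).

*Monotonicity.* For $x<x'$, choose $z$ with $(x',z)$ full. Then $(x,z)$ is light, so $f(x)\le f(x')$.

*Continuity.* Given $x\in(0,1)$, choose a continuity point $z$ of $f$ with $(x,z)$ light, and choose $z'$ with $(x,z,z')$ full. A small decrease of $z$ permits a sufficiently small increase of $x$ while keeping the list light. A small decrease of $x$ can be offset by a small increase of $z$ that keeps it full. Taking limits in (6),
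$$f(x+)+f(z)+f(z')\le1\le f(x-)+f(z)+f(z').$$
Thus $f$ is continuous at $x$.

The first inequality also applies at $x=0$, with $(z,z')$ full, and gives $f(0+)=0$. Full pairs then give $f(1-)=1$. Extend $f$ to $[0,1]$. Scaling a full list down slightly shows that $F(a)=1$ for every full $a$. Homogeneity yields (1).

*Strict monotonicity.* Suppose that $f$ vanishes near zero. Let $x$ be the least point with $f(x)=1/2$, and take $(x,z)$ full. For small $y>0$, some $x'<x$ makes $(x',z,y)$ full. Then $f(x')=1/2$, a contradiction. Hence $f>0$ on $(0,1]$.

Finally, for $0<x<x'<1$, choose $z$ and $y>0$ with $(x',z)$ and $(x,z,y)$ full. Then $f(x')=f(x)+f(y)>f(x)$. ∎

## Appendix D: Proof of Theorem 3

By Theorem 2, we may assume (1), with $f$ not a power. Put $g=f^{-1}$ and, for positive integers $m$,
$$R_m(y)=\ln g(y)-\ln g(y/m).$$

### Step 1: A Preference Reversal

There are $0<y_1<y_2<1$ and $d_0>0$ such that
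$$|R_m(y_2)-R_m(y_1)|\ge d_0\qquad\text{for infinitely many }m. \tag{7}$$
Otherwise, $g(y/m)/g(y'/m)\to g(y)/g(y')$ for all $y,y'\in(0,1)$. Apply this along multiples of an integer $j$, and also to the pair $(y/j,y'/j)$. Comparing the limits and letting $y'\uparrow1$ gives $g(y/j)=g(y)g(1/j)$. It follows that $g(cy)=g(c)g(y)$ for rational $c\in(0,1]$. By continuity, $g$ is a power, a contradiction.

We next find $d>0$, independent of $m$, with the following property. For each $m$ in (7), there are a sign $\chi\in\{-1,1\}$ and points $y_1\le y_C<y_M<y_L\le y_2$ such that
$$\begin{aligned}\chi R_m&\le\chi R_m(y_L)-d&&\text{on }[y_C,y_M],\\ \chi R_m&\ge\chi R_m(y_C)+d&&\text{on }[y_M,y_L].\end{aligned} \tag{8}$$

Start with $[a,b]=[y_1,y_2]$, and choose $\chi$ so that $\Delta=\chi R_m(b)-\chi R_m(a)>0$. Let $y_M$ be the first point where $\chi R_m$ reaches $\chi R_m(b)-\Delta/10$. The first line of (8) holds with $y_C=a$, $y_L=b$ and $d=\Delta/10$.

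If the second line fails, $[a,b]$ splits into three intervals on which $R_m$ changes by at least $0.8\Delta$, with alternating signs. Let $v[a,b]=\ln g(b)-\ln g(a)$. Any increase of $R_m$ within $[a,b]$ is at most $v[a,b]$, so $v[a,b]\ge0.8\Delta$. Repeat the procedure on the piece with the smallest $v$.

A failure at iteration $j$, counted from zero, implies
$$3^{-j}v[y_1,y_2]\ge0.8^{\,j+1}d_0 .$$
The number of iterations is thus bounded independently of $m$, which proves (8). After halving $d$, we may take $y_C$ and $y_M$ rational.

### Step 2: The Network

Set
$$\omega_M=\frac{1-y_M}{1-y_C},\qquad \epsilon=\frac{y_M}{2m\omega_M},\qquad \kappa=1-y_C-\epsilon,\qquad \kappa_A=\kappa-4\chi\epsilon .$$
Since $1-y_2\le\omega_M<1$, we have $\epsilon=O(1/m)$. For large $m$, the numbers $\kappa_A$ and $\kappa\pm\epsilon$ are rationals in $(0,1)$. Let $K$ be a common denominator.

There are three client groups $G_u,G_v,G_z$, of sizes $n,n,K$. The integer $n$ will be chosen large after $m$ and $K$ are fixed. List every set of the following four types.

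| Type | Clients from $G_u$ | Clients from $G_v$ | Clients from $G_z$ |
|---|---|---|---|
| $A$ | $1$ | $0$ | $\kappa_AK$ |
| $B_0$ | $0$ | $m+1$ | $(\kappa-\epsilon)K$ |
| $B_1$ | $0$ | $m$ | $(\kappa+\epsilon)K$ |
| $C$ | $0$ | $0$ | $K$ |

Let $\beta^*$ be the service rates obtained by using $A,B_0,B_1$ with frequencies $1/2,1/4,1/4$, choosing members uniformly. For every $\delta\in(0,1)$, the rates $(1-\delta)\beta^*$ are strictly feasible.

Give each client the weight of its group, where
$$\xi_u=1-\kappa_A\omega_M,\qquad \xi_v=y_M/m,\qquad \xi_z=\omega_M/K .$$
These weights are positive. Types $A,B_0,B_1$ have total weight $1$, and $C$ has total weight $\omega_M<1$. Define the workload $W(q)=n^{-1}\sum_i\xi_iq_i$. At rates $\beta^*$, (3) gives
$$n\dot W=(1-\omega_M)\tau_C+\xi\cdot\ell\ \ge\ 0, \tag{9}$$
where $\tau_C$ is the instantaneous share of type $C$.

Suppose that $i,j$ are in the same group and $q_i>q_j$. Every best set containing $j$ also contains $i$, since otherwise exchanging them would raise the score. Moreover, $\ell_i=0$. Hence, at rates $\beta^*$ or $(1-\delta)\beta^*$,
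$$|q_i-q_j|\text{ is nonincreasing within each group.} \tag{10}$$

In Steps 3–5 we use rates $\beta^*$ and *symmetric* states, in which the three groups have common levels $u,v,z$. By (10), fluid solutions preserve symmetry. When $\ell=0$, we have $|\dot v|\le(m+1)/n$, and the other velocities are as follows.

| Type | $n\dot u$ | $\dot z/\epsilon$ |
|---|---|---|
| $A$ | $-1/2$ | $2\chi$ |
| $B_0$ | $1/2$ | $1-2\chi$ |
| $B_1$ | $1/2$ | $-1-2\chi$ |

Call one of these three types *rising* if $\dot z\ge\epsilon$ and *falling* if $\dot z\le-\epsilon$. If $\chi=1$, then $A$ is rising and both $B$ types are falling. If $\chi=-1$, the roles are reversed.

### Step 3: The Best Types

For $(v,z)\ne0$, let $\theta$ be the larger of the two $B$ scores, and put
$$y=mf(v/\theta),\qquad \omega=Kf(z/\theta).$$
By (1),
$$\max\{(1+1/m)y+(\kappa-\epsilon)\omega,\ \ y+(\kappa+\epsilon)\omega\}=1. \tag{11}$$
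Along this curve, $y$ decreases strictly as $\omega$ increases. Thus
$$s:=z/v=g(\omega/K)/g(y/m)$$
increases continuously from $0$ to $\infty$, and we may regard $y,\omega$ as functions of $s$. For large $m$, the values $y_L,y_M,y_C$ correspond to points $0<s_L<s_M<s_C$. Our choice of parameters gives $\omega(s_M)=\omega_M$ and $\omega(s_C)=1$.

The following comparisons follow from (1) and (11).

- $B_0$ beats $B_1$ for $s<s_M$, and $B_1$ beats $B_0$ for $s>s_M$.
- $C$ loses to the better $B$ type for $s<s_C$, and beats both for $s>s_C$.
- For $s$ up to slightly beyond $s_C$, type $A$ ties the better $B$ type exactly when $u=\theta g(1-\kappa_A\omega)$.

Define
$$\rho=\chi\ln(u/v),\qquad \gamma(s)=\chi\ln\frac{g(1-\kappa_A\omega)}{g(y/m)} .$$
Among $A,B_0,B_1$, only rising types have the highest score when $\rho>\gamma(s)$. Only falling types do when $\rho<\gamma(s)$.

For $s\le s_C$, (11) gives $|1-\kappa_A\omega-y|\le1/m+5\epsilon$, and $y\ge y_1$. The function $\ln g$ is uniformly continuous on $[y_1/2,1]$. We can therefore fix $m$ so large that
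$$|\gamma(s)-\chi R_m(y(s))|<d/4\qquad\text{for }s\le s_C .$$

Put $\rho_+=\chi R_m(y_L)-d/2$ and $\rho_-=\chi R_m(y_C)+d/2$. By (8), $\rho_-<\rho_+$. By (8) and continuity, there are $s_R\in(s_M,s_C)$ and $s'>s_C$ such that
$$\begin{aligned}&\gamma(s_L)>\rho_+,&&\gamma<\rho_+\text{ on }[s_M,s'],\\ &\gamma(s_R)<\rho_-,&&\gamma>\rho_-\text{ on }[s_L,s_M].\end{aligned} \tag{12}$$
None of these quantities depends on $n$.

### Step 4: A Region That Cannot Be Entered

The *shape* of a nonzero symmetric state is $(u,v,z)/W$. Shapes satisfy
$$\xi_uu+\xi_vv+\omega_Mz/n=1 .$$
In the limiting plane $\xi_uu+\xi_vv=1$, consider the rectangle
$$s_L\le s\le s_R,\qquad \rho_-\le\rho\le\rho_+ .$$
There $\rho$ is an increasing function of $\chi u$. Let $u_\pm$ be the values of $u$ on the sides $\rho=\rho_\pm$.

Type $C$ is not best anywhere in this rectangle. By (12), only falling types are best on the side $s=s_L$, and only rising types are best on the side $s=s_R$.

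We now bend the other two sides by $O(1/n)$. For a number $b$, write
$$J(b)=\chi n\dot u+b\dot z/\epsilon .$$
The velocity table gives:

- $J(1/4+\chi/20)\ge1/10$ for $A$ and $B_0$;
- $J(1/4-\chi/20)\le-1/10$ for $A$ and $B_1$;
- $J(1)\ge1/2$ for rising types, and $J(1)\le-1/2$ for falling types.

On the side $\rho=\rho_+$, only $A$ or $B_0$ can be best when $s<s_M$. Only rising types are best when $s\ge s_M$, and also slightly to the left of $s_M$. Interpolating from $1/4+\chi/20$ to $1$ in this overlap gives a continuous function $b_+(z)$ with $J(b_+(z))>0$ for every best type on this side.

On the side $\rho=\rho_-$, only $A$ or $B_1$ can be best when $s>s_M$. Only falling types are best when $s\le s_M$, and also slightly to its right. The same interpolation gives a continuous $b_-(z)$ with $J(b_-(z))<0$ for every best type there.

Extend $b_\pm$ continuously, and let $P_\pm$ be antiderivatives of $b_\pm/\epsilon$. On shapes, define
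$$H=\max\Big\{s_Lv-z,\ \ z-s_Rv,\ \ \chi(u-u_+)+\frac{P_+(z)}n,\ \ \chi(u_--u)-\frac{P_-(z)}n\Big\}.$$

As $n\to\infty$, the points with $H=0$ at which a given term vanishes approach the corresponding side of the rectangle. A type that is not best at a point is also not best nearby. Thus, for large $n$, all levels are positive and $C$ is not best near $\{H=0\}$, so $W$ is constant there.

The derivatives of the four terms are then
$$\frac{-\dot z+O(1/n)}W,\qquad \frac{\dot z+O(1/n)}W,\qquad \frac{J(b_+)}{nW},\qquad -\frac{J(b_-)}{nW}.$$
By compactness of the sides, for large $n$ every term that vanishes at a point of $\{H=0\}$ is strictly increasing nearby, under every best type. Hence $H$ can cross zero only upward, and
$$H\ge0\text{ at time }0\quad\Longrightarrow\quad H>0\text{ at all later times}. \tag{13}$$

### Step 5: Growth of the Workload

**Lemma 3.** *For large $n$, there is $T>0$ such that every symmetric fluid solution at rates $\beta^*$ that starts with $W=1$ and $H\ge0$ has $W>1$ and $H>0$ at time $T$.*

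*Proof.* The assertion about $H$ is (13). Suppose that $W=1$ throughout $[0,T]$. By (9), $\tau_C=0$ and $\ell=0$ almost everywhere.

The count vectors of $A,B_0,B_1$ are linearly independent, and states with $W=1$ are bounded. Hence, on any time interval, the time spent on each type differs by a bounded amount from its nominal share $1/2,1/4,1/4$. There is therefore $T_1$, depending only on the network, such that
$$\text{each of }A,B_0,B_1\text{ is used in every interval of length }T_1. \tag{14}$$

Put $L=z-s_Mv$. We have $L\le0$ when $B_0$ is best and $L\ge0$ when $B_1$ is best. By (14), there are times $0<t_1<t_2\le2T_1+2$ with $L(t_1)\le0\le L(t_2)$.

At a positive time with $L=0$, we must have $v>0$. Otherwise $v=z=0$, so only $A$ is best nearby. Then $v$ would be strictly increasing just before reaching zero, which is impossible.

At such a time $s=s_M$, so the first two terms of $H$ are negative. Since $H>0$, either
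$$\rho\ge\rho_+-o(1)\qquad\text{or}\qquad\rho\le\rho_-+o(1),$$
where the errors tend to zero uniformly as $n\to\infty$. In the second case, (12) shows that only falling types are best, so $L$ is strictly decreasing nearby. Not all zeros of $L$ in $[t_1,t_2]$ can be of this kind. Thus the first case holds at some $t_*\in[t_1,t_2]$.

After $t_*$, only rising types are used as long as $s_M\le s\le s'$ and $\rho>\max_{[s_M,s']}\gamma$. For large $n$, both $z-s_Mv$ and $z-s'v$ then increase at rate at least $\epsilon/2$. This phase lasts at most $2s'v(t_*)/\epsilon$. During it, $u$ and $v$ change by $O(v(t_*)/n)$, so $u/v$ changes by $O((1+u/v)/n)$. By the strict margin in (12), the inequality on $\rho$ persists. Therefore $s$ reaches $s'$ using only rising types, within a bounded time.

For $s>s_C$, however, $C$ beats both $B$ types, so only $A$ can be used. If $\chi=-1$, type $A$ is falling, a contradiction. If $\chi=1$, type $A$ keeps increasing $z-s_Cv$, so no $B$ type is used again. For large $T$ this contradicts (14). ∎

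### Step 6: Return to the Discrete Queues

Fix $n$ and $T$ as in Lemma 3. For a general state, define its shape using the group averages. Its *spread* is the largest difference between two queues in one group. An *epoch* starting with workload $w$ lasts $\lceil Tw\rceil$ rounds.

There is $\delta\in(0,1)$ with the following property. Suppose that the rates are $(1-\delta)\beta^*$ and that an epoch starts with
$$w\ge1/\delta,\qquad H\ge0,\qquad \text{spread}\le\delta w. \tag{15}$$
If its disturbance is at most $\delta w$, then it ends with $H\ge0$ and workload at least $(1+\delta)w$.

Indeed, otherwise there are counterexamples with $\delta\to0$. Scale them by their initial workloads. By Lemma 1 and (10), a subsequence converges to a symmetric fluid solution at rates $\beta^*$ that starts with $W=1$ and $H\ge0$. It ends with $W\le1$ or $H\le0$, contradicting Lemma 3.

Fix this $\delta$, which completes the definition of the network. A second application of Lemma 1 and (10) gives $\delta'\in(0,\delta]$ with the following property. If also $w\ge1/\delta'$ and the disturbance is at most $\delta'w$, then the spread grows by at most $\delta^2w$ during the epoch. The final spread is then at most $\delta(1+\delta)w$, so (15) holds again for the next epoch.

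Start with equal queues in $G_u$, all other queues empty, and workload $w_0=t_0\ge1/\delta'$. This state satisfies (15). Let epoch $j$ start with workload $w_j$ and end at round $e_j$. As long as the earlier epochs obey the disturbance bound, their workloads grow geometrically. Consequently
$$e_j+t_0\le C_0w_j$$
for a constant $C_0$ independent of $j$ and $t_0$.

Take $\eta=\delta'/(2C_0)$ in (2), and then take $t_0$ large. On that event, the disturbance in epoch $j$ is at most $2\eta(e_j+t_0)\le\delta'w_j$. By induction, every epoch obeys the bound, and
$$W(Q(e_j))\ge w_j\ge e_j/C_0\qquad\text{for all }j .$$
This event has probability at least $1/2$. The strictly feasible static network with rates $(1-\delta)\beta^*$ therefore defeats $\Phi$. The positive direction follows from Theorem 1. ∎
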